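\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Symmetry Proof of the Decomposition Property\\ for an $M^{X}/G/1$ Queue with Vacations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stable $M^{X}/G/1$ queue works until it is empty and then enters a vacation mode with arbitrary dynamics, from which it returns with a positive random number of customers. Assume that the cycles are i.i.d.\ and that this number and the length of the vacation have finite means. Kleiner, Frostig and Perry showed that the generating function of the steady-state number of customers, given the working mode, is a product of three factors. We give a proof of a few lines. A busy period that starts with $j+k$ customers is cut once, and then $j$ and $k$ are interchanged. No balance equation is solved and no queue length distribution is computed. The same identity also yields the explicit form of the factors.
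\end{abstract}

\section{Introduction}

The system studied in this note switches between a {\it working mode}, in which it is a stable $M^{X}/G/1$ queue with generic batch size $B$, and a {\it vacation mode}, which begins when the queue empties. The dynamics of the vacation mode are unrestricted. At its end $Y\geq 1$ customers are handed to the server, and all of them need a full new service. The cycles are i.i.d., and both $Y$ and the length of the vacation have finite means.

Kleiner, Frostig and Perry \cite[Theorem 1]{KFP} found the steady-state probability generating function (PGF) of the number of customers given the working mode. It equals the corresponding PGF for the regular $M^{X}/G/1$ queue given that the server is busy, multiplied by the equilibrium PGF of $Y$ and divided by the equilibrium PGF of $B$. Our purpose is to give a simpler proof of this theorem under the same assumptions.

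Earlier decomposition results concern (i) vacations without service and (ii) vacations during which service goes on. The early literature is surveyed by Doshi \cite{Doshi86}.

For type (i), Fuhrmann and Cooper \cite{FC} establish the decomposition for a wide class of $M/G/1$ queues by a probabilistic argument. Shanthikumar \cite{Shanthi} gives an analytic proof at departure epochs, which admits batches and some forms of balking and reneging. Doshi \cite{Doshi90} treats busy and idle periods separately and derives conditional distributions, starting from the workload. Workload decompositions with L\'evy input are due to Kella and Whitt \cite{KW}, and are developed further by Ivanovs and Kella \cite{IK} and, with martingales, by Boxma and Kella \cite{BK}.

For type (ii), Liu et al.\ \cite{Liu} treat the $M/M/1$ queue, and Li et al.\ \cite{Li} treat the $M/G/1$ queue by matrix-analytic methods.

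The theorem of \cite{KFP} covers both types, and two arguments for it are given there. The first derives a recursion for the state probabilities by level crossing, transforms it, and compares the result with the known formula for the regular queue in Tijms \cite{Tijms}. The second \cite[Remark 2]{KFP} is the closest to ours. It splits the working period into $Y$ sub-busy periods, and applies PASTA and the inspection paradox to the one in progress.

We compare the two queues directly, through a busy period that starts with the initial customers of both. Either group can be cleared first, and equating the two ways of doing so gives the theorem. The only result that we quote in the proof is the cycle formula for regenerative processes. Cutting a busy period at a first passage time is classical (see Tak\'acs \cite{Takacs}), and it also underlies the second argument of \cite{KFP}. The interchange step is borrowed from algebra, where it is the usual way of solving the cocycle equation on a commutative group. We have not seen it applied to this decomposition.

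Section 2 contains the model, the proof and the explicit formulas. Section 3 illustrates the theorem and the method on two known results.

\section{The Decomposition Result}

We first fix the assumptions and express the two conditional PGFs in terms of a single busy period. The notation follows \cite{KFP} where possible.

\subsection{Model Description}\label{sec.model}

In the working mode batches arrive according to a Poisson process with rate $\lambda>0$. Their sizes are i.i.d.\ copies of $B\geq1$, with $b_k=P(B=k)$ and PGF $B(z)$. Customers are served one at a time without interruption. The successive service times are i.i.d.\ copies of $S$, with distribution $F_S$ and $E[S]>0$. A working period starts with $Y\geq1$ customers and a new service, and it ends when the system is empty. We write $\psi_j=P(Y=j)$ and let $\Psi(z)$ be the PGF of $Y$. The arrival epochs, batch sizes and service times of a working period are independent of each other and of $Y$.

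A cycle consists of a vacation and the next working period, and its length is $T$. As in \cite{KFP}, the cycles are i.i.d., the vacation has finite mean, and
\[
E[Y]<\infty,\qquad \rho=\lambda E[B]E[S]<1 .
\]
Let $\widetilde G_1(z)$ be the steady-state PGF of the number of customers given the working mode. Let $\widetilde P_1(z)$ be that of the regular $M^X/G/1$ queue given that the server is busy. For a non-negative integer random variable $U$ with PGF $U(z)$ and $0<E[U]<\infty$, the equilibrium PGF is
\begin{equation}\label{eq.equi}
U^e(z)=\sum_{i=0}^{\infty}\frac{P(U>i)}{E[U]}z^i=\frac{1-U(z)}{E[U](1-z)} .
\end{equation}
For $U=Y$ it is denoted by $\Psi^e(z)$.

\medskip
\noindent{\bf Busy periods.}
Let $\tau_k$ be the length of a busy period that starts with $k$ customers and a new service, and let $Q_k(t)$ be the number of customers at time $t$ of this period. We call a service time, together with the path of the arrivals during it, a {\it block}. Since the input is compound Poisson, a busy period is driven by an i.i.d.\ sequence of blocks whose law does not depend on $k$.

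We recall why $\tau_k$ has finite mean. Let $N$ be the number of services in the period and $A_n$ the number of customers arriving in block $n$, so that $E[A_n]=\rho$. The event $\{N\geq n\}$ is independent of block $n$, and $k+\sum_{n\leq m}(A_n-1)1_{\{N\geq n\}}$ is a queue length, hence non-negative. Taking expectations and letting $m\to\infty$ gives $E[N]\leq k/(1-\rho)$. Thus $E[\tau_k]=E[S]E[N]\leq kE[S]/(1-\rho)$.

For $|z|\leq1$ and any non-negative integer random variable $U$ with finite mean we may therefore define
\[
h_k(z)=E\int_0^{\tau_k}z^{Q_k(t)}\,dt,\qquad
H_U(z)=\sum_{k=0}^\infty P(U=k)\,h_k(z),
\]
where $h_0=0$ and the series converges absolutely.

\medskip
\noindent{\bf Steady state.}
For a regenerative process with $0<E[T]<\infty$, the steady-state (long-run) probability of a set of states is the expected time spent in it during a cycle, divided by $E[T]$ \cite[Chapter VI]{Asmussen}. The regular queue is the instance of the model in which the vacation is the idle period and $Y$ is distributed as $B$. Hence
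\begin{equation}\label{eq.cycle}
\widetilde G_1(z)=\frac{H_Y(z)}{H_Y(1)},\qquad
\widetilde P_1(z)=\frac{H_B(z)}{H_B(1)} .
\end{equation}
Both denominators are at least $E[S]>0$.

\subsection{Decomposition}

\begin{theorem}[Kleiner, Frostig and Perry \cite{KFP}]\label{th.main}
Under the assumptions of Section \ref{sec.model},
\begin{equation}\label{eq.main}
\widetilde G_1(z)\,B^e(z)=\widetilde P_1(z)\,\Psi^e(z),\qquad |z|\leq1 .
\end{equation}
Thus $\widetilde G_1(z)=\widetilde P_1(z)\,(B^e(z))^{-1}\,\Psi^e(z)$ wherever $B^e(z)\neq0$.
\end{theorem}

The last condition holds for all $|z|<1$, since then $|B(z)|\leq|z|<1$. The form (\ref{eq.main}) suggests the proof: its two sides trade places when the initial sizes $Y$ and $B$ are interchanged.

\begin{proof}
Let $j,k\geq1$. Start a busy period with $j+k$ customers. Since customers leave one at a time, there is a first service completion that leaves exactly $j$ behind. Cut the period there. Before the cut, the number of customers is $j$ plus that of the busy period that starts with $k$ customers and is driven by the same blocks. The cut is a stopping time for the i.i.d.\ blocks, so what follows is a busy period that starts with $j$ customers. Hence
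\begin{equation}\label{eq.cut}
h_{j+k}(z)=z^{j}h_k(z)+h_j(z).
\end{equation}
The left side is symmetric in $j$ and $k$. So $z^jh_k+h_j=z^kh_j+h_k$, that is,
\begin{equation}\label{eq.swap}
(1-z^{k})\,h_j(z)=(1-z^{j})\,h_k(z).
\end{equation}
Multiplying by $\psi_jb_k$ and summing over $j$ and $k$ gives
\[
(1-B(z))\,H_Y(z)=(1-\Psi(z))\,H_B(z).
\]
Divide by $1-z$. By (\ref{eq.equi}) and (\ref{eq.cycle}), the two sides of (\ref{eq.main}) are constant multiples of each other. Both are PGFs, so letting $z\uparrow1$ shows that they are equal.
\end{proof}

\noindent{\large\bf Special cases:}

\smallskip
\noindent The proof needed no formula for $\widetilde P_1$. The explicit expressions of \cite{KFP}, including the one quoted there from \cite{Tijms}, also follow from (\ref{eq.swap}).

\begin{enumerate}
\item $Y=1$. Here $\widetilde G_1(z)$ is $L(z):=h_1(z)/h_1(1)$. Put
\[
\alpha(z)=\int_0^\infty e^{-\lambda(1-B(z))t}\,(1-F_S(t))\,dt .
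\]
The number $A$ of customers arriving during a service has PGF
\[
A(z)=E\big[e^{-\lambda(1-B(z))S}\big]=1-\lambda(1-B(z))\alpha(z).
\]
The first service contributes $z\alpha(z)$ to $h_1(z)$ and leaves $A$ customers, so $h_1(z)=z\alpha(z)+H_A(z)$. Take $k=1$ in (\ref{eq.swap}), which holds trivially for $j=0$, and average over $j$ with the law of $A$. This gives $H_A(z)=\rho A^e(z)h_1(z)$, and therefore $h_1(z)=z\alpha(z)/(1-\rho A^e(z))$. In particular $h_1(1)=E[S]/(1-\rho)$, and
\[
L(z)=\frac{1-\rho}{E[S]}\cdot
\frac{z\,\alpha(z)}{1-\lambda\alpha(z)\frac{1-B(z)}{1-z}} .
\]
Theorem \ref{th.main}, applied first with $Y=1$ and then with general $Y$, now yields
\[
\widetilde P_1(z)=L(z)B^e(z),\qquad \widetilde G_1(z)=L(z)\Psi^e(z).
\]
The first equality is the explicit formula for the regular queue. The second is the convolution form of the decomposition \cite[Remark 1]{KFP}.

\item $B=1$. Then $B^e(z)=1$, and we obtain the $M/G/1$ decomposition
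\[
\widetilde G_1(z)=\frac{1-\rho}{E[S]}\cdot\frac{z\,\alpha(z)}{1-\lambda\alpha(z)}\cdot
\frac{1-\Psi(z)}{E[Y](1-z)} .
\]
\end{enumerate}

\begin{remark}
The sub-busy period argument of \cite[Remark 2]{KFP} passes through the auxiliary system with $Y=1$. It needs the law of the level at which the sub-busy period in progress began, and the independence of that level from the excess over it. It also needs the identity $L=\widetilde P_1/B^e$, which is taken there from the first proof, although a second application of the argument would supply it. The proof of Theorem \ref{th.main} above has none of these steps. It applies (\ref{eq.cut}) once instead of iterating it, and it only adds the expectations of the two pieces. The equilibrium distributions enter through the division by $1-z$, with no length-biasing argument.
\end{remark}

\section{Applications}

The first example interprets the reciprocal factor in a standard model. The second shows that the proof applies when there are no individual customers to start sub-busy periods.

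\subsection{Multiple vacations}

Suppose that the server takes i.i.d.\ vacations until it returns to a non-empty system. Their generic length $V$ has Laplace--Stieltjes transform (LST) $\widetilde F_V$ and $0<E[V]<\infty$. The arrival stream is the same in both modes and is independent of the vacation lengths, and nobody leaves during a vacation. Then $Y$ is the number of customers arriving during $V$, conditioned to be positive, so
\[
1-\Psi(z)=\frac{1-\widetilde F_V(\lambda(1-B(z)))}{1-\widetilde F_V(\lambda)},\qquad
E[Y]=\frac{\lambda E[B]E[V]}{1-\widetilde F_V(\lambda)} .
\]
For $\rho<1$ and $|z|<1$, Theorem \ref{th.main} gives
\[
\widetilde G_1(z)=\widetilde P_1(z)\,
\frac{1-\widetilde F_V(\lambda(1-B(z)))}{E[V]\,\lambda(1-B(z))} .
\]
Thus $\Psi^e/B^e$ is here the PGF of the number of customers arriving during an equilibrium vacation time. This is the classical factor for the model; see Baba \cite{Baba} and \cite[Section 3.1]{KFP}.

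\subsection{Workload with L\'evy input}

Let $X$ be a L\'evy process with no negative jumps and $E[X(1)]=-m<0$. A working period that starts with workload $x>0$ follows $x+X(t)$ until the time $\sigma_x$ at which this process hits $0$. Optional stopping of $X(t)+mt$ at $\min(\sigma_x,n)$, with $n\to\infty$, gives $E[\sigma_x]\leq x/m$. For $s\geq0$ put
\[
g_x(s)=E\int_0^{\sigma_x}e^{-s(x+X(t))}\,dt .
\]
For an initial workload $U>0$ that is independent of $X$ and has finite mean, let $W_U$ have LST $E[g_U(s)]/E[g_U(0)]$. If the cycles are i.i.d.\ with finite mean, $W_U$ is the steady-state workload given the working mode.

Start from $x+y$ and cut at the first visit to $x$. The strong Markov property gives $g_{x+y}(s)=e^{-sx}g_y(s)+g_x(s)$, and by symmetry
\[
(1-e^{-sy})\,g_x(s)=(1-e^{-sx})\,g_y(s).
\]
Average over $x$ and $y$ with the laws of two such initial workloads $U_1$ and $U_2$, divide by $s$, and let $s\downarrow0$ to identify the constant. We obtain
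\[
W_{U_1}+U_2^e\ \stackrel{d}{=}\ W_{U_2}+U_1^e ,
\]
where $U_i^e$ has density $P(U_i>u)/E[U_i]$ on $(0,\infty)$ and the summands on each side are independent. This is the workload analogue of (\ref{eq.main}). It is also a consequence of the decomposition of Kella and Whitt \cite{KW}; see Glynn et al.\ \cite[Theorem 1]{GJM} for a formulation over one busy period.

\end{document}
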